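# The Critical Radius of Flat Hilbert Bayesian Inference on the Torus

Claude

*Autonomous unpublished manuscript*

## Abstract

Flat Hilbert Bayesian Inference (FHBI; Truong et al., 2025) rests on a generalization bound. The KL divergence to the population posterior is at most the worst KL divergence to the empirical posterior over an RKHS ball of radius $\rho$, plus a remainder of order at least $n^{-1/2}$. We determine how far this remainder can be lowered. We work on a torus of fixed dimension, with bounded losses, a smooth positive prior that is also the reference distribution, and transport maps in a fixed ball around the identity. The kernel is Gaussian, or Matérn of sufficiently high integer order.

We prove that the remainder can be deleted above a critical radius and cannot be deleted below it. We find this radius, up to constant factors, for every integer smoothness of the loss and of the population loss. For arbitrary bounded losses it is $n^{-1/4}$. With Matérn kernels it falls to $n^{-1/3}$ when the population loss is smooth enough, and to $n^{-1/2}$ when the individual losses are too. With the Gaussian kernel, any finite smoothness gains only logarithmic factors. The key step shows that functional sharpness has a quadratic floor that does not depend on the loss.

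## 1 Introduction

Particle methods such as Stein Variational Gradient Descent (SVGD; Liu & Wang, 2016) approximate a posterior by pushing a reference distribution through a map $I+f$, with $f$ in a reproducing kernel Hilbert space (RKHS). Their target is the empirical posterior $p_S$, built from $n$ training examples. For generalization, the relevant target is the population posterior $p_D$, built from the data distribution.

Truong et al. (2025) connect the two targets by carrying Sharpness-Aware Minimization (SAM; Foret et al., 2021) into the RKHS. With $q_f$ denoting the transported distribution, their Theorem 4.3 states that, with probability $1-\delta$,

$$
D_{\rm KL}(q_f\|p_D)\le \max_{\|g\|\le\rho}D_{\rm KL}(q_{f+g}\|p_S)+O\!\left(\sqrt{\frac{\log(1+\rho^{-2})+\log(n/\delta)}{n-1}}+\frac{\sqrt{d_{\rm VC}\log(2en/d_{\rm VC})}}{\delta\sqrt{2n}}\right). \tag{1}
$$

The FHBI algorithm is derived by minimizing the first term on the right. The remainder in (1), however, barely depends on $\rho$. The bound therefore leaves open what the perturbation gains and how large it must be to gain anything.

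**Contribution.** We answer both questions in the setting of Section 3: a torus of fixed dimension, losses in $[0,1]$, maps near the identity, and a Gaussian or Matérn kernel. The lower bounds on the remainder take the prior as the reference distribution.

1. We show that for small $\rho$ the functional sharpness is at least $(\lambda_f/2-o(1))\rho^2$, uniformly over losses. The constant $\lambda_f>0$ does not depend on the loss (Theorem 4.1).
2. We bound the best possible remainder from above and below, jointly in $n$, $\delta$ and $\rho$, for all integer smoothness orders (Theorem 4.2). The bounds identify the radius at which the remainder changes sign (Corollary 4.3). The upper bounds need no VC assumption, and the lower bounds use a data space of two points.
3. We find the critical radius of one fixed problem, planar halfspaces with random labels. It is polynomially larger than $n^{-1/2}$ (Theorem 5.1).
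4. For the uniform prior and arbitrary bounded losses, we show that replacing the maximum by one normalized ascent step leaves a remainder of order at least $n^{-1/2}$ at every admissible radius (Proposition 6.1).

**Organization.** Section 2 discusses earlier work, and Section 3 fixes the setting. Section 4 states the main results. Section 5 treats halfspaces, and Section 6 examines the ascent step and the dimension. All proofs are in Appendix A.

## 2 Related Works

**Sharpness-aware minimization.** Foret et al. (2021) and Norton & Royset (2023) bound the population loss by a worst-case empirical loss plus a dimension-dependent remainder of order about $n^{-1/2}$. Norton & Royset also give a one-dimensional example that needs no remainder. Schliserman et al. (2025) show that flat empirical minimizers can overfit in stochastic convex optimization. In these settings the objective can be constant on a ball, which we show is impossible for the objective in (1). Wen et al. (2023) showed that worst-direction and ascent-direction sharpness measure different parts of the Hessian spectrum. Proposition 6.1(a) is a statistical consequence of that distinction.

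**Bounds without remainder.** Such bounds are known in Wasserstein distributionally robust optimization, which perturbs the data. Azizian et al. (2023) obtain one at radius $n^{-1/2}$, under assumptions that include a uniform lower bound on the mean squared gradient. In our problem the gradient can vanish, and nearly stationary points determine the rates. Comparing an empirical Gibbs posterior with its population version is the localization idea of Catoni (2007).

**Stein variational inference.** Duncan et al. (2023) and Korba et al. (2020) study the second variation of the KL divergence along kernel directions. Gorham & Mackey (2017) control expectations by a kernel Stein discrepancy, by solving a Stein equation and approximating its solution in the RKHS. Lemmas A.3 and A.4 follow this strategy.

The closest analytic result is due to Chizat et al. (2026). For Riesz kernels on the torus and targets at least as smooth as the RKHS, they compare the Stein discrepancy with a negative Sobolev norm. They then interpolate, and show optimality with a single high-frequency mode. We use both ideas, and Lemma A.4(b) is a version of their comparison for a transported kernel. Their subject is the convergence of SVGD to a fixed target. We know of no earlier determination of the critical radius in (1).

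## 3 Backgrounds and Notations

**Bayesian inference.** The parameter space is $\Theta=(\mathbb R/2\pi\mathbb Z)^d$. It is bounded, as Truong et al. assume, and every map $I+f$ sends it to itself. Integrals and densities refer to normalized Lebesgue measure. The prior $p$ and the reference $q$ are positive $C^\infty$ densities.

A *problem* consists of a measurable loss $\ell:\Theta\times\mathcal Z\to[0,1]$ and a distribution $D$ on $\mathcal Z$. For $S=(z_1,\dots,z_n)\sim D^n$, put $L_D=\mathbb E\,\ell(\cdot,z)$ and $L_S=\frac1n\sum_i\ell(\cdot,z_i)$. As in Truong et al., a function $L:\Theta\to[0,1]$ defines the posterior $p_L\propto e^{-L}p$. Subscripts $S$ and $D$ stand for $L_S$ and $L_D$.

Let $H^\kappa$ be the $L^2$ Sobolev space of order $\kappa$. Let $\|u\|_{W^{\kappa,\infty}}$ be the largest sup norm of a derivative of $u$ of order at most $\kappa$. For integers $0\le s\le a$, the class $\mathcal P(s,a)$ contains the problems with

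$$
\|\ell(\cdot,z)\|_{W^{s,\infty}}\le1\ \text{ for all }z,\qquad \|L_D\|_{W^{a,\infty}}\le 1 .
$$

Thus $\mathcal P(0,0)$ contains every problem. We use two orders because averaging can make a rough loss, such as the 0–1 loss, smooth.

**Reproducing kernel Hilbert space.** The kernel is $k(\theta,\theta')=\sum_{j\in\mathbb Z^d}w(|j|)^{-2}e^{\mathrm i j\cdot(\theta-\theta')}$. A vector field $g\in\mathcal H^d$ has norm $\|g\|^2=\sum_j w(|j|)^2|\hat g_j|^2$. We consider two families:

- **Matérn:** $w(t)=(1+t^2)^{r/2}$, with an integer $r>d/2+4$. We write $m=r-1$.
- **Gaussian:** $w(t)=e^{\sigma^2t^2/4}$, which gives the periodized RBF kernel of width $\sigma$.

Multiplying $w$ by a constant only rescales the radii below.

**Transport maps and functional sharpness.** Fix $R>0$ such that $\sup_\theta\|\nabla f(\theta)\|_{\rm op}\le\frac12$ whenever $\|f\|\le2R$, and let $\mathcal B=\{f:\|f\|\le R\}$. Truong et al. likewise restrict $\|f\|$ to keep $I+f$ invertible. Let $q_f$ be the density of the push-forward of $q$ by $T=I+f$. For $f\in\mathcal B$ and $0\le\rho\le R$, define

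$$
F_L[f]=D_{\rm KL}(q_f\|p_L),\qquad G_L[f]=\|\nabla_fF_L[f]\|,\qquad {\rm Sh}_L(f,\rho)=\sup_{\|g\|\le\rho}F_L[f+g]-F_L[f].
$$

The last quantity is the *functional sharpness*. The number $G_L[0]$ is the kernel Stein discrepancy between $q$ and $p_L$. We also put

$$
A_fg=-\operatorname{div}\big(q_f\;g\circ T^{-1}\big),\qquad \lambda_f=\sup_{\|g\|\le1}\int\frac{(A_fg)^2}{q_f}.
$$

Here $A_fg$ is the derivative of $q_f$ in the direction $g$, so $\lambda_f$ is the operator norm of the Fisher information of the transport family.

Throughout, $0<\delta\le1/4$ and

$$
\epsilon=\sqrt{\log(1/\delta)/n}.
$$

Positive constants $c,C,\epsilon_0$, and those hidden in $O(\cdot)$ and $\asymp$, depend only on $d,k,p,q,R,s,a$ unless stated otherwise.

## 4 The Optimal Remainder of FHBI

Let ${\rm Rem}(\rho)$ be the infimum of the real numbers $t$ such that, for every problem in $\mathcal P(s,a)$, with probability at least $1-\delta$,

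$$
F_D[f]\le\sup_{\|g\|\le\rho}F_S[f+g]+t\qquad\text{for all }f\in\mathcal B. \tag{2}
$$

This is the best remainder that a bound of the form (1) can have on the class. It is non-increasing in $\rho$ and may be negative. The *critical radius* is $\rho^*=\inf\{\rho\in[0,R]:{\rm Rem}(\rho)\le0\}$.

### 4.1 Theoretical analysis

We begin with a deterministic description of functional sharpness, proved in Appendix A.1.

**Theorem 4.1 (Sharpness floor).** *We have $c\le\lambda_f\le C$ on $\mathcal B$. For every $\eta\in(0,1)$ there is $\rho_\eta>0$ such that, for all $\rho\le\rho_\eta$, all $f\in\mathcal B$ and all measurable $L:\Theta\to[0,1]$,*

$$
(1-\eta)\max\Big\{\rho G_L[f],\ \tfrac12\lambda_f\rho^2\Big\}\le{\rm Sh}_L(f,\rho)\le(1+\eta)\Big(\rho G_L[f]+\tfrac12\lambda_f\rho^2\Big).
$$

*For all $\rho\le R$,*

$$
c\,(\rho G_L[f]+\rho^2)\le{\rm Sh}_L(f,\rho)\le\rho G_L[f]+C\rho^2. \tag{3}
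$$

The theorem assumes no convexity, and $\rho_\eta$ does not depend on the roughness of $L$. A concave loss might seem able to cancel the curvature of the entropy term. The proof shows that the loss can contribute appreciable curvature only where it also contributes an appreciable gradient. The constant $\lambda_f/2$ is attained when $q_f=p_L$.

To state the main result, call $(s,a)$ *saturated* if the kernel is Matérn, $s\ge m$ and $a\ge m+1$. In all other cases define effective orders $\bar s,\bar a$ and a profile $\Psi$ as follows.

| Kernel | $\bar s$ | $\bar a$ | $\Psi(x)$ |
|---|---|---|---|
| Matérn | $\min(s,m-1)$ | $\min(a,m)$ | $(1+x)^{-(\bar a+\bar s)/(m-\bar s)}$ |
| Gaussian | $s$ | $a$ | $(\log(e+x))^{-(a+s)/2}$ |

**Theorem 4.2 (Optimal remainder).** *Let $q=p$, $\epsilon\le\epsilon_0$ and $0\le\rho\le R$.*

*(a) If $(s,a)$ is not saturated, then*

$$
c\,\epsilon\,\Psi(\rho/\epsilon)-C\rho^2\ \le\ {\rm Rem}(\rho)\ \le\ C\epsilon\,\Psi(\rho/\epsilon)-c\rho^2 .
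$$

*(b) If $(s,a)$ is saturated, then ${\rm Rem}(\rho)\asymp\epsilon$ for $\rho\le c\epsilon$, and $-{\rm Rem}(\rho)\asymp\rho^2$ for $\rho\ge C\epsilon$.*

*The upper bounds on ${\rm Rem}$ also hold when $q\ne p$.*

The proof is in Appendix A.2. Each lower bound uses a single map $f$ chosen before the sample is drawn. It therefore also applies if (1) is read for one $f$ at a time.

The intuition is as follows. A mismatch between $q_f$ and $p_D$ at frequency $N$ can have size $N^{-\bar a}$, and sampling noise at that frequency can have size $\epsilon N^{-\bar s}$. Their product is a generalization gap. The perturbation responds to the mismatch only at order $\rho N^{1-\bar a}/w(N)$. At high frequencies, only the floor $\rho^2$ is left to cover the gap.

**Corollary 4.3 (Critical radius).** *Let $q=p$ and $\epsilon\le\epsilon_0$. Then*

$$
\rho^*\asymp
\begin{cases}
\epsilon^{(m+\bar a)/(2m+\bar a-\bar s)}&\text{Matérn, not saturated},\\
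\epsilon&\text{Matérn, saturated},\\
\epsilon^{1/2}(\log(1/\epsilon))^{-(a+s)/4}&\text{Gaussian}.
\end{cases}
$$

For fixed $\delta$, this gives the following orders.

| Class | Matérn | Gaussian |
|---|---|---|
| Bounded losses, $s=a=0$ | $n^{-1/4}$ | $n^{-1/4}$ |
| Lipschitz losses, $s=a=1$ | $n^{-(m+1)/(4m)}$ | $n^{-1/4}(\log n)^{-1/2}$ |
| $s=0,\ a\ge m$ | $n^{-1/3}$ | $n^{-1/4}(\log n)^{-a/4}$ |
| $s=a=m$ | $n^{-m/(2m+1)}$ | $n^{-1/4}(\log n)^{-m/2}$ |
| $s\ge m,\ a\ge m+1$ | $n^{-1/2}$ | $n^{-1/4}(\log n)^{-(a+s)/4}$ |

The Matérn entry in the fourth row is a nonlinear effect. Treating frequencies separately would predict $n^{-1/2}$. However, an oscillation of the transport map can interact with an oscillation of the loss, and hide a low-frequency mismatch from the gradient.

The critical radius also limits the accuracy that (2) can certify.

**Corollary 4.4 (Best certifiable accuracy).** *Let $q=p$ and $\epsilon\le\epsilon_0$. Suppose (2) is valid on $\mathcal P(s,a)$ for some $\rho\le R$ and $t\ge0$. Then its right-hand side is at least $c(\rho^*)^2$, for every problem, sample and $f\in\mathcal B$. In contrast, every problem satisfies, with probability at least $1-\delta$,*

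$$
F_D[f]\le2F_S[f]+C\epsilon^2\qquad\text{for all }f\in\mathcal B .
$$

With the Gaussian kernel, no such choice of $\rho$ and $t$ certifies a divergence below $n^{-1/2}$, up to logarithms. The second inequality, an elementary localized bound in the spirit of Catoni (2007), reaches $1/n$ with no perturbation. Both corollaries are proved in Appendix A.3.

## 5 Example: Halfspaces with Random Labels

The hard problems behind Theorem 4.2 vary with $n$. A radius much larger than $n^{-1/2}$ can also be necessary for one fixed problem.

Let $d=1$ and $q=p=1$. Let $x$ be a uniform angle and $y$ an independent uniform sign, and put

$$
\ell(\theta,(x,y))=\tfrac12\big(1-y\operatorname{sgn}\cos(\theta-x)\big).
$$

This is the 0–1 loss of homogeneous halfspaces in the plane. Define $\rho^*_{\rm half}$ in the same way as $\rho^*$, with this single problem in place of $\mathcal P(s,a)$.

**Theorem 5.1.** *Fix $\delta\in(0,1/4]$ and let $n\to\infty$. For the Matérn kernel, $\rho^*_{\rm half}\asymp n^{-2m/(6m-1)}$, with constants that may depend on $\delta$. For the Gaussian kernel, $\rho^*_{\rm half}=n^{-1/3+o(1)}$.*

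The proof is in Appendix A.4. Here the map that violates the bound depends on the sample: it fits the high-frequency part of the label noise.

## 6 Ablation Studies: The Ascent Step and the Dimension

Truong et al. pass from (1) to their algorithm by replacing the maximizer with the ascent step $\rho\nabla_fF_S/\|\nabla_fF_S\|$. Let ${\rm Rem}^{\rm asc}(\rho)$ be the optimal remainder when the supremum in (2) is replaced by the value at this step. We take the step to be zero if the gradient vanishes.

**Proposition 6.1.** *Let $q=p=1$ and $\rho\le R$, and let $\epsilon$ be below a small absolute constant.*

*(a) Let $a=s$, with $s\le m-1$ in the Matérn case. Then ${\rm Rem}^{\rm asc}(\rho)\ge c\,\epsilon\,\Psi(\rho/\epsilon)>0$. In particular, ${\rm Rem}^{\rm asc}(\rho)\ge c\epsilon$ on $\mathcal P(0,0)$.*

*(b) Normalize the Gaussian kernel so that $k(\theta,\theta)=1$, and let $\vartheta=\sum_{j\in\mathbb Z}e^{-\sigma^2j^2/2}>1$. On $\mathcal P(0,0)$, with an absolute constant $c_0>0$,*

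$$
{\rm Rem}(\rho)\ge c_0\epsilon-\frac{2}{e\sigma^2}\,\vartheta^{-d}\rho^2 .
$$

By part (a), the ascent step loses the floor, so no admissible radius removes the remainder. Part (b) shows that our constants must depend on $d$. At fixed width and radius, the remainder stays of order at least $\epsilon$ until $n$ is exponential in $d$. The proof is in Appendix A.5.

## 7 Conclusion

On a torus of fixed dimension, the remainder in the FHBI bound can be removed, and Corollary 4.3 gives the order of the radius this requires. The radius is set by the smoothness of the loss relative to the kernel. For the RBF kernel used by FHBI, it is within logarithmic factors of $n^{-1/4}$ at every finite smoothness.

**Limitations and Future Directions.** We treat bounded losses, unit temperature, integer smoothness and maps in a fixed ball. The results concern densities and the bound (2), and do not describe the test accuracy of the finite-particle algorithm. Unbounded parameter spaces and posteriors that concentrate as $n$ grows remain open.

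## A All Proofs

For the Gaussian kernel, fix an auxiliary integer $r>\max(d/2+4,\,a+2)$ and put $m=r-1$. For both kernels, $\mathcal H$ then embeds continuously in $H^r$, and $H^r$ embeds in $C^4$.

Given $f$ and $L$, write

$$
T=I+f,\qquad \nu=q_f,\qquad h=\log(\nu/p_L).
$$

Let $P_N$ be the projection onto frequencies $|j|\le N$, and put

$$
W_s(N)=\max_{0\le t\le N}w(t)(1+t^2)^{-(s+1)/2}.
$$

We use two standard facts, valid because $m>d/2$ (Taylor, 2011, Chapter 13, §3).

- **Products.** For $0\le\kappa\le m$, $\|uv\|_{H^\kappa}\le C\|u\|_{H^m}\|v\|_{H^\kappa}$. The intermediate orders follow from $\kappa=0$ and $\kappa=m$ by interpolation.
- **Moser estimate.** Suppose $u$ is bounded in $H^m$ and takes values in a compact set near which $\Phi$ is smooth. Then $\Phi(u)$ is bounded in $H^m$.

By the Leibniz rule, functions in $W^{\kappa,\infty}$ also multiply $H^\kappa$ boundedly.

**Lemma A.1 (Regularity).** *Uniformly over $\|f\|\le2R$, composition with $T$ or $T^{-1}$ is bounded on $H^\kappa$ for integers $0\le\kappa\le r$, and $\log q_f$ is bounded in $H^m$. In particular, $c\le q_f\le C$.*

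*Proof.* The lift of $f$ to $\mathbb R^d$ is a periodic contraction, so $T$ is a $C^4$ diffeomorphism of $\Theta$. The case $\kappa=0$ is a change of variables. The matrices $\nabla T$ and $(\nabla T)^{-1}$ are bounded in $H^m$. Induction on $\kappa$ now follows from the product estimate and the identities

$$
\nabla(u\circ T)=(\nabla T)^\top(\nabla u\circ T),\qquad \nabla(u\circ T^{-1})=\big((\nabla T)^{-\top}\nabla u\big)\circ T^{-1}.
$$

Finally, $\log q_f=(\log q-\log\det\nabla T)\circ T^{-1}$. ∎

**Lemma A.2 (Expansion).** *For $f\in\mathcal B$, $\|g\|\le R$ and measurable $L:\Theta\to[0,1]$,*

$$
F_L[f+g]-F_L[f]=\int hA_fg+\frac12\int\frac{(A_fg)^2}{\nu}+\frac12\int hB_f(g)+O(\|g\|^3). \tag{4}
$$

*Here $\|h\|_\infty\le C$, $\|A_fg\|_\infty\le C\|g\|$, $\int B_f(g)=0$ and $\|B_f(g)\|_{H^1}\le C\|g\|^2$.*

*Proof.* Let $g_0$ have unit norm, and put $T_t=I+f+tg_0$ for $|t|\le R$. By the inverse function theorem, the map $(t,y)\mapsto T_t^{-1}(y)$ has uniformly bounded derivatives up to order four. Hence $q_{f+tg_0}=(q/\det\nabla T_t)\circ T_t^{-1}$ has uniformly bounded derivatives in $(t,y)$ up to order three.

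Put $v=g\circ T^{-1}$. For smooth $\chi$ we have $\int\chi\, q_{f+tg}=\int\chi(y+tv(y))\nu(y)\,dy$. Differentiating twice at $t=0$ identifies the Taylor coefficients, so that in sup norm

$$
q_{f+g}=\nu+A_fg+\tfrac12B_f(g)+O(\|g\|^3),\qquad B_f(g)=\sum_{i,j}\partial_i\partial_j(\nu v_iv_j).
$$

The bounds on $A_f$ and $B_f$ follow from $\|\nu\|_{C^3}\le C$ and $\|v\|_{C^3}\le C\|g\|$. Now use the identity

$$
F_L[f+g]-F_L[f]=D_{\rm KL}(q_{f+g}\|\nu)+\int h\,(q_{f+g}-\nu).
$$

Both densities are bounded above and below, so the first term equals $\frac12\int(q_{f+g}-\nu)^2/\nu+O(\|g\|^3)$. This gives (4). ∎

In particular,

$$
G_L[f]=\sup_{\|g\|\le1}\int hA_fg,\qquad\text{and}\qquad \int hA_fg=\int q\,(\nabla h\circ T)\cdot g\quad\text{if }h\in H^1. \tag{5}
$$

The operator $A_f$ extends boundedly from $H^1$ to $L^2$, and the second identity holds for all $g\in H^1$.

**Lemma A.3 (Testing the log-ratio).** *Let $0\le s\le m-1$ and $0\le a\le m$ be integers, in either order. Let $f\in\mathcal B$ and $\|L\|_{W^{a,\infty}}\le1$. For every mean-zero $\varphi\in H^s$ and $N\ge1$,*

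$$
\Big|\int h\varphi\Big|\le C\|\varphi\|_{H^s}\big(N^{-a-s}+W_s(N)\,G_L[f]\big).
$$

*Moreover, $\lambda_f\ge c$.*

*Proof.* We may assume $\|\varphi\|_{H^s}=1$. Put

$$
g^*=-(\nu^{-1}\nabla\Delta^{-1}\varphi)\circ T .
$$

Then $A_fg^*=\varphi$. Since $s+1\le m$, Lemma A.1 and the product estimate give $\|g^*\|_{H^{s+1}}\le C$.

Let $g=P_Ng^*$ and $\tilde g=g^*-g$. Then $\|g\|\le CW_s(N)$, and so $|\int hA_fg|\le CW_s(N)G_L[f]$.

It remains to bound $\int hA_f\tilde g$. Since $h=\log\nu-\log p+L+\text{const}$, we have $\|h\|_{H^a}\le C$. If $a=0$, use

$$
\|A_f\tilde g\|_2\le C\|\tilde g\|_{H^1}\le CN^{-s}.
$$

If $a\ge1$, then (5) gives

$$
\Big|\int hA_f\tilde g\Big|\le\|q\,(\nabla h\circ T)\|_{H^{a-1}}\|\tilde g\|_{H^{1-a}}\le CN^{-a-s}.
$$

For the last claim, take $s=1$ and $\varphi=\cos\theta_1$. For a large constant $N$, the field $g$ above satisfies $\|g\|\le C$ and $\|A_fg\|_2\ge\|\varphi\|_2-C/N\ge\frac12$. ∎

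For a function $b$, write $\Gamma_{L,f}(b)=\mathbb E_{p_L}b-\mathbb E_{q_f}b$.

**Lemma A.4 (Comparing expectations).** *Let $f\in\mathcal B$ and $\|L\|_{W^{a,\infty}}\le1$.*

*(a) If $s\le a\le m$ and $s\le m-1$, then for all $N\ge1$,*

$$
|\Gamma_{L,f}(b)|\le C\|b\|_{H^s}\big(N^{-a-s}+W_s(N)\,G_L[f]\big).
$$

*(b) If the kernel is Matérn and $a\ge m+1$, then $|\Gamma_{L,f}(b)|\le C\|b\|_{H^m}G_L[f]$.*

*Proof.* (a) The densities $\nu_t\propto\nu e^{-th}$ join $\nu_0=\nu$ to $\nu_1=p_L$. Differentiating $\mathbb E_{\nu_t}b$ in $t$ gives

$$
\Gamma_{L,f}(b)=-\int h\varphi,\qquad\varphi=\int_0^1\nu_t\,(b-\mathbb E_{\nu_t}b)\,dt .
$$

Up to a bounded constant, $\nu_t$ is the product of $\nu^{1-t}p^t$, which is bounded in $H^m$, and $e^{-tL}$, which is bounded in $W^{s,\infty}$. Therefore $\|\varphi\|_{H^s}\le C\|b\|_{H^s}$. Since $\varphi$ has mean zero, Lemma A.3 applies.

(b) Both $p_L$ and $1/p_L$ are bounded in $W^{r,\infty}$. Put

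$$
v=p_L^{-1}\nabla\Delta^{-1}\big(p_L(b-\mathbb E_{p_L}b)\big),\qquad g=v\circ T .
$$

By Lemma A.1, $\|g\|=\|g\|_{H^r}\le C\|b\|_{H^m}$. Integration by parts gives

$$
\int hA_fg=\int\nu\nabla h\cdot v=-\int\frac{\nu}{p_L}\operatorname{div}(p_Lv)=\Gamma_{L,f}(b).
$$

The claim follows from (5). ∎

From now on, let $\xi=L_S-L_D$, and let

$$
\mathcal E_f=F_D[f]-\sup_{\|g\|\le\rho}F_S[f+g]
$$

be the amount that the remainder must cover at $f$.

**Lemma A.5 (Reduction).** *For every problem and sample, every $f\in\mathcal B$ and every $\rho\le R$,*

$$
\Gamma_{D,f}(\xi)-\rho G_D[f]-C(\rho^2+\|\xi\|_2^2)\ \le\ \mathcal E_f\ \le\ \Gamma_{D,f}(\xi)-c\rho G_D[f]-c\rho^2+C\|\xi\|_2^2 .
$$

*Proof.* Since $p_S\propto p_De^{-\xi}$,

$$
F_D[f]-F_S[f]=\Gamma_{D,f}(\xi)-\log\mathbb E_{p_D}e^{-(\xi-\mathbb E_{p_D}\xi)} . \tag{6}
$$

The logarithm lies in $[0,C\|\xi\|_2^2]$, by Jensen's inequality and the bound $|\xi|\le1$. The log-ratios $h$ for $S$ and $D$ differ by $\xi$ plus a constant, so (5) gives $|G_S[f]-G_D[f]|\le C\|\xi\|_2$.

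Now subtract ${\rm Sh}_S(f,\rho)$ from (6) and apply (3), whose proof below uses only Lemmas A.2 and A.3. Young's inequality absorbs the cross term $\rho\|\xi\|_2$. ∎

**Lemma A.6 (Sign averages).** *Let $\bar z$ be the mean of $n$ independent uniform signs. If $\epsilon$ is below a small absolute constant, then $\Pr(\epsilon/15\le\bar z\le4\epsilon)>\delta$.*

*Proof.* Hoeffding's inequality gives $\Pr(\bar z>4\epsilon)\le\delta^8$. The reverse Chernoff bound of Klein & Young (2015) gives $\Pr(\bar z\ge\eta)\ge e^{-9\eta^2n/2}$ for $\sqrt{6/n}\le\eta\le\frac12$.

If $\log(1/\delta)\ge54$, take $\eta=\epsilon/3$ and note that $\sqrt\delta-\delta^8>\delta$. Otherwise $\epsilon/15\le1/(2\sqrt n)$. Since $n\ge\epsilon^{-2}$ is large, the central limit theorem gives $\Pr(\bar z\ge1/(2\sqrt n))\ge0.3$, and $0.3-\delta^8>\frac14$. ∎

### A.1 Proof of Theorem 4.1

The bounds on $\lambda_f$ are in Lemmas A.2 and A.3. Write $G=G_L[f]$ and $M=\max\{\rho G,\frac12\lambda_f\rho^2\}$.

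Consider the sum of the first two terms of (4). The first term is odd in $g$, and the second is even and nonnegative. The supremum of the sum over $\|g\|\le\rho$ therefore lies between $M$ and $\rho G+\frac12\lambda_f\rho^2$.

Apply Lemma A.3 with $s=1$, $a=0$ and $\varphi=B_f(g)$. The remaining terms of (4) are at most, in absolute value,

$$
C\rho^2\big(N^{-1}+W_1(N)G\big)+C\rho^3\le C\big(N^{-1}+\rho W_1(N)+\rho\big)M .
$$

Choose $N$ large and then $\rho_\eta$ small, so that this is at most $\eta M$. Neither choice depends on $L$ or $f$. This proves the first display of the theorem.

The upper bound in (3) follows directly from (4). For $\rho\le\rho_{1/2}$, the lower bound follows from the case $\eta=\frac12$. It extends to $\rho\le R$, with a smaller constant, because sharpness is non-decreasing in $\rho$. ∎

### A.2 Proof of Theorem 4.2

**Upper bounds.** The function $\xi$ is a mean of $n$ independent, centered, bounded elements of the Hilbert space $H^s$. Hence $\mathbb E\|\xi\|_{H^s}\le C/\sqrt n$. By the bounded differences inequality, with probability at least $1-\delta$,

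$$
\|\xi\|_{H^s}\le C\epsilon. \tag{7}
$$

We work on this event. For every $\rho$, Lemma A.5 gives $\mathcal E_f\le C\epsilon-c\rho^2$. Let $K$ be a large constant. For $\rho\le K\epsilon$ this proves the upper bound in (a), since $\Psi(\rho/\epsilon)\ge\Psi(K)$. It also proves the first upper bound in (b).

Now let $x=\rho/\epsilon\ge K$. The term $C\|\xi\|_2^2$ in Lemma A.5 is absorbed by the term in $\rho^2$, leaving

$$
\mathcal E_f\le\Gamma_{D,f}(\xi)-c\rho G_D[f]-c\rho^2 .
$$

In the saturated case, Lemma A.4(b) gives $\Gamma_{D,f}(\xi)\le C\epsilon G_D[f]\le c\rho G_D[f]$. Hence $\mathcal E_f\le-c\rho^2$.

Otherwise, Lemma A.4(a) with orders $(\bar s,\bar a)$ gives

$$
\mathcal E_f\le C\epsilon N^{-\bar a-\bar s}+\big(C\epsilon W_{\bar s}(N)-c\rho\big)G_D[f]-c\rho^2 .
$$

For the Matérn kernel, $W_{\bar s}(N)\asymp N^{m-\bar s}$, and the bracket is nonpositive for some $N\asymp x^{1/(m-\bar s)}$. For the Gaussian kernel, $W_{\bar s}(N)\le e^{\sigma^2N^2/4}$, and the bracket is nonpositive for some $N\asymp\sqrt{\log x}$. In both cases $N\ge1$ when $K$ is large, and $N^{-\bar a-\bar s}\le C\Psi(x)$. All these estimates are uniform over $f\in\mathcal B$.

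**Lower bounds.** Let $q=p$. Suppose first that $(s,a)$ is not saturated. For every integer $N\ge N_0$ we construct $f\in\mathcal B$ and smooth functions $L,b$ such that

$$
\|L-\tfrac12\|_{W^{a,\infty}}\le\tfrac14,\qquad\|b\|_{W^{s,\infty}}\le\tfrac14,\qquad \Gamma_{L,f}(b)\ge cN^{-\bar a-\bar s},\qquad G_L[f]\le\frac{CN^{1-\bar a}}{w(N)}. \tag{8}
$$

Below, $\gamma>0$ is a small constant, fixed before $N_0$, and $e_1$ is the first coordinate vector. The following three cases cover all unsaturated pairs.

*Case 1: $(\bar s,\bar a)=(s,a)$. The loss oscillates.* Split $\Theta$ into $M=(6N)^d$ congruent cubes. In cube $i$, place a rescaled copy $\chi_i$ of a fixed nonzero smooth bump that has mean zero and satisfies $|\chi_i|\le1$.

The real vector fields with frequencies $|j|\le N$ form a space of dimension at most $d(3N)^d\le M/2$. Consider the polytope of $\omega\in[-1,1]^M$ for which $u=\sum_i\omega_i\chi_i$ satisfies $\int q\nabla u\cdot g=0$ for all such fields $g$. It contains $0$. Any extreme point has at least $M/2$ coordinates equal to $\pm1$, because otherwise the free coordinates could be moved in two opposite directions. (This device is classical in the theory of widths; see Pinkus, 1985.) For an extreme point,

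$$
\int u=0,\qquad\int u^2\ge c,\qquad\|u\|_{W^{\kappa,\infty}}\le C_\kappa N^\kappa .
$$

Take $f=0$, $L=\frac12-\gamma N^{-a}u$ and $b=\gamma N^{-s}u$. The norm conditions in (8) hold for small $\gamma$. The densities $\mu_t\propto qe^{tu}$ are bounded below for $0\le t\le1$, so

$$
\Gamma_{L,0}(b)=\gamma N^{-s}\int_0^{\gamma N^{-a}}\operatorname{Var}_{\mu_t}(u)\,dt\ge cN^{-a-s}.
$$

By (5) and the choice of $u$,

$$
\int hA_0g=\int q\nabla L\cdot(g-P_Ng)\le CN^{1-a}\|g\|/w(N).
$$

This construction works for every kernel and every pair $(s,a)$, with $s,a$ in the exponents.

*Case 2: Matérn, $s\le m-1$ and $a>m$. The map oscillates.* Take

$$
L=\tfrac12,\qquad f=\gamma N^{-r}\sin(N\theta_1)e_1,\qquad b=\tfrac14N^{-s}\cos(N\theta_1).
$$

Then $p_L=q$ and $\|f\|\le C\gamma\le R$. Expanding $b\circ T$ gives

$$
\Gamma_{L,f}(b)=\tfrac14N^{-s}\Big(\gamma N^{-m}\int q\sin^2(N\theta_1)+O(N^{-2m})\Big)\ge cN^{-m-s}.
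$$

Here $F_L[f]=\int q\,[\log q-(\log q)\circ T-\log\det\nabla T]$. Its derivative in a unit direction $g$ is

$$
-\int q\big[(\nabla\log q\circ T)\cdot g+\operatorname{tr}((\nabla T)^{-1}\nabla g)\big]
=\int q\big[\operatorname{tr}(\nabla f\,\nabla g)-f^\top(\nabla^2\log q)g\big]+O(\|f\|_{C^1}^2),
$$

where the term of order zero is $-\int\operatorname{div}(qg)=0$. Since $q\nabla g$ and $q(\nabla^2\log q)g$ are bounded in $H^m$, the integral on the right is at most $C\|f\|_{H^{1-m}}\le CN^{-2m}$. The error term has the same bound. Since $N^{-2m}\asymp N^{1-m}/w(N)$, (8) holds.

*Case 3: Matérn, $s=a=m$. Both oscillate.* Here $\bar a+\bar s=2m-1$. For $N\ge2$, let $\phi$ and $u$ be the mean-zero periodic functions with

$$
\phi'(t)=\gamma N^{-m}\cos t\cos Nt,\qquad u'(t)=\gamma N^{1-m}\cos(Nt)\,(1+\phi'(t)).
$$

They exist because both right-hand sides have mean zero. We have $\|\phi\|_\infty\le CN^{-m-1}$, and

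$$
u(t)=\gamma N^{-m}\sin Nt+\tfrac12\gamma^2N^{1-2m}\sin t+O(N^{-2m}). \tag{9}
$$

Put $f=\phi(\theta_1)e_1$, and define $h_0$ by $h_0(T(\theta))=u(\theta_1)$. Take

$$
L=\tfrac12+h_0+\log(q/q_f),\qquad b=-\tfrac14\sin\theta_1 .
$$

The norms $\|f\|$, $\|\phi\|_{W^{m+1,\infty}}$ and $\|u\|_{W^{m,\infty}}$ are at most $C\gamma$. Also

$$
(L-\tfrac12)\circ T=u(\theta_1)+(\log q)\circ T-\log q+\log(1+\phi'(\theta_1)).
$$

By the chain rule, $\|L-\frac12\|_{W^{m,\infty}}\le C\gamma$. So $f\in\mathcal B$ and the norm conditions in (8) hold for small $\gamma$.

By construction $p_L\propto q_fe^{-h_0}$, so $h=h_0+\text{const}$ and

$$
\nabla h\circ T=\gamma N^{1-m}\cos(N\theta_1)e_1 .
$$

By (5), $G_L[f]\le CN^{1-m}\|\cos N\theta_1\|_{H^{-r}}\le CN^{1-m}/w(N)$.

The gradient thus contains no trace of the second term of (9), but expectations do. Since $\|h_0\|_\infty\le CN^{-m}$,

$$
\begin{aligned}
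\Gamma_{L,f}(b)&=-\operatorname{Cov}_{q_f}(h_0,b)+O(N^{-2m})\\
&=\tfrac14\operatorname{Cov}_q\big(u(\theta_1),\sin\theta_1\big)+O(N^{-2m})\\
&=\tfrac18\gamma^2N^{1-2m}\operatorname{Var}_q(\sin\theta_1)+O(N^{-2m}).
\end{aligned}
$$

The second line uses $\|u\|_\infty\|\phi\|_\infty\le CN^{-2m}$. The third uses (9) and the rapid decay of the Fourier coefficients of $q$. This proves (8) for large $N$.

*From (8) to the lower bound.* Let $z$ be a uniform sign and put $\ell(\theta,z)=L(\theta)+zb(\theta)$. This problem lies in $\mathcal P(s,a)$, with $L_D=L$ and $\xi=\bar zb$. Lemmas A.5 and A.6 give

$$
{\rm Rem}(\rho)\ge c\epsilon N^{-\bar a-\bar s}-\frac{C\rho N^{1-\bar a}}{w(N)}-C(\rho^2+\epsilon^2). \tag{10}
$$

Put $x=\rho/\epsilon$. Let $N\ge N_0$ be the least integer with $w(N)N^{-1-\bar s}\ge C'x$, where $C'$ is large enough that the second term is at most half the first. Then $N\le C(1+x)^{1/(m-\bar s)}$ for the Matérn kernel, and $N\le C\sqrt{\log(e+x)}$ for the Gaussian kernel. In both cases,

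$$
N^{-\bar a-\bar s}\ge c\,\Psi(x). \tag{11}
$$

If $\rho\ge\epsilon$, the term $C\epsilon^2$ in (10) is at most $C\rho^2$. If $\rho<\epsilon\le\epsilon_0$, it is absorbed by the leading term, which is at least $c\epsilon\Psi(1)$. This proves (a).

In the saturated case, use Case 1 with a fixed $N$. It gives ${\rm Rem}(\rho)\ge c\epsilon-C\rho-C(\rho^2+\epsilon^2)$, which is at least $c\epsilon/2$ when $\rho/\epsilon$ and $\epsilon$ are small. Finally, a constant loss with $f=0$ gives ${\rm Rem}(\rho)\ge-C\rho^2$, by (3). This proves (b). ∎

### A.3 Proof of Corollaries 4.3 and 4.4

The saturated case of Corollary 4.3 is Theorem 4.2(b). Otherwise, let $\bar\rho$ solve $\bar\rho^2=\epsilon\Psi(\bar\rho/\epsilon)$. It tends to zero with $\epsilon$. Since $\Psi$ is non-increasing, Theorem 4.2(a) gives constants $c_1,C_1$ such that

$$
{\rm Rem}(\rho)\ge c\bar\rho^2\ \text{ for }\rho\le c_1\bar\rho,\qquad {\rm Rem}(\rho)<0\ \text{ for }C_1\bar\rho\le\rho\le R .
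$$

Hence $\rho^*\asymp\bar\rho$. Solving for $\bar\rho$ gives the stated orders. The same display holds in the saturated case with $\bar\rho=\epsilon$.

For Corollary 4.4, inequality (3) and $F_S\ge0$ show that the right-hand side of (2) is at least $c\rho^2+t$. If $\rho\ge c_1\bar\rho$, the first term is at least $c\bar\rho^2$. Otherwise $t\ge{\rm Rem}(\rho)\ge c\bar\rho^2$.

For the last claim, we use the inequality $x\log(x/y)-x+y\ge(x-y)^2/(2\max(x,y))$. Since the densities are bounded, it gives

$$
\|q_f-p_D\|_2^2\le CF_D[f]. \tag{12}
$$

By (6), (7) and (12), $F_D[f]-F_S[f]\le C\epsilon\sqrt{F_D[f]}\le\frac12F_D[f]+C\epsilon^2$. ∎

### A.4 Proof of Theorem 5.1

Here $L_D=\frac12$, $p_D=1$ and $F_D[f]=-\int\log(1+f')$. The Fourier coefficient $\hat\xi_j$ vanishes for even $j$. For odd $j$, it is a constant of modulus $1/(\pi|j|)$ times the mean of $n$ independent uniform points of the unit circle. Hence, for odd $j$,

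$$
\mathbb E|\hat\xi_j|^2=\frac1{\pi^2j^2n},\qquad\mathbb E|\hat\xi_j|^4\le2\big(\mathbb E|\hat\xi_j|^2\big)^2 .
$$

**Upper bound, Matérn kernel.** Take $N\asymp n^{1/(6m-1)}$. By Markov's inequality, with probability at least $1-\delta$,

$$
\|\xi\|_2^2\le C/n,\qquad\|P_N\xi\|_{H^1}^2\le CN/n,\qquad\|\xi-P_N\xi\|_2^2\le C/(Nn).
$$

Apply Lemma A.4(a) with $a=m$, using $s=1$ for $P_N\xi$ and $s=0$ for $\xi-P_N\xi$. This gives

$$
\Gamma_{D,f}(\xi)\le Cn^{-1/2}\big(N^{-m-1/2}+N^{m-1/2}G_D[f]\big)\le C\big(N^{-4m}+N^{-2m}G_D[f]\big).
$$

Also $1/n=o(N^{-4m})$. By Lemma A.5, $\mathcal E_f\le0$ on $\mathcal B$ when $\rho$ is a large multiple of $N^{-2m}$.

**Upper bound, Gaussian kernel.** The functional $F_D$ is convex and $F_D[0]=0$, so $F_D[f]\le RG_D[f]$. On the event $\|\xi\|_2^2\le C/n$, inequality (12) and Young's inequality give

$$
\Gamma_{D,f}(\xi)\le C\sqrt{G_D[f]/n}\le c\rho G_D[f]+\frac{C}{\rho n},
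$$

with $c$ as in Lemma A.5. So a large multiple of $n^{-1/3}$ suffices.

**Lower bounds.** For a large odd $N$, put

$$
\Xi^2=\sum_{|j|\ge N}\frac{j^2|\hat\xi_j|^2}{w(|j|)^2},\qquad\tau^2=\sum_{|j|\ge N,\ j\text{ odd}}w(|j|)^{-2}.
$$

Then $\mathbb E\Xi^2=\tau^2/(\pi^2n)$, and Minkowski's inequality gives $\mathbb E\Xi^4\le2(\mathbb E\Xi^2)^2$. By the Paley–Zygmund inequality, $\Xi^2\ge\mathbb E\Xi^2/10$ with probability at least $0.405$. By Markov's inequality, $\|\xi\|_2^2\le C/n$ with probability at least $0.9$. Both events hold with probability greater than $\frac14$, and we assume they do.

By the Riesz representation theorem, there is $f$ with $\|f\|=R$, supported on frequencies $|j|\ge N$, such that $\int f'\xi=R\,\Xi$. By Cauchy–Schwarz, $\|f\|_{C^2}^2\le CN^5/w(N)^2$.

For the Matérn kernel we have $\tau\asymp N^{1/2-r}$ and $r\ge5$. For the Gaussian kernel we have $\tau\ge1/w(N)$. In both cases $\|f\|_{C^2}^2=o(\tau)$. Since

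$$
q_f=\frac1{1+f'\circ T^{-1}}=1-f'+O(\|f\|_{C^2}^2),
$$

it follows that $\Gamma_{D,f}(\xi)\ge c\tau/\sqrt n$.

The derivative of $F_D$ at $f$ in the direction $g$ is $\int g'f'-\int g'f'^2/(1+f')$. The function $t/w(t)$ is decreasing for $t\ge N$, so $G_D[f]\le CN^2/w(N)^2$. Lemma A.5 now gives

$$
\mathcal E_f\ge\frac{c\tau}{\sqrt n}-C\Big(\frac{\rho N^2}{w(N)^2}+\rho^2+\frac1n\Big).
$$

For the Matérn kernel, take $N\asymp n^{1/(6m-1)}$. The first term has order $N^{-4m}$, and the right-hand side is positive for $\rho\le cN^{-2m}$.

For the Gaussian kernel, take the least odd $N$ with $w(N)\ge n^{1/6}$. Then $N=O(\sqrt{\log n})$ and $w(N)\le n^{1/6}e^{C\sqrt{\log n}}$. The right-hand side is positive for $\rho\le n^{-1/3}e^{-C'\sqrt{\log n}}$, with $C'$ large. ∎

### A.5 Proof of Proposition 6.1

Let $z$ be a uniform sign, let $\alpha=N^{-s}/4$, and put

$$
\ell(\theta,z)=\tfrac12+\alpha(1-z)\cos(N\theta_1).
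$$

This problem lies in $\mathcal P(s,s)$. With $\hat\alpha=\alpha(1-\bar z)$ and $\psi(t)=\log\int e^{-t\cos\theta_1}$, we have $F_D[0]=\psi(\alpha)$ and $F_S[0]=\psi(\hat\alpha)$.

On the event of Lemma A.6, with $\epsilon\le\frac18$, we have $\alpha/2\le\hat\alpha\le\alpha(1-\epsilon/15)$. Also $\psi'(0)=0$, and $\psi''$ is bounded below by a positive absolute constant on $[0,\frac14]$. Therefore

$$
F_D[0]-F_S[0]\ge c_0\,\epsilon N^{-2s}, \tag{13}
$$

with $c_0$ absolute.

For $\|M\|_{\rm op}\le\frac12$, the power series of the logarithm gives $-\log\det(I+M)\le-\operatorname{tr}M+\|M\|_F^2$. Since $\int\operatorname{div}g=0$, every $\|g\|\le R$ satisfies

$$
F_S[g]-F_S[0]\le\int\|\nabla g\|_F^2+\hat\alpha\int\cos\big(N\theta_1+Ng_1(\theta)\big). \tag{14}
$$

(a) By (5), the ascent step at $f=0$ is $g=-\sqrt2\rho\,w(N)^{-1}\sin(N\theta_1)e_1$. With $\beta=\sqrt2\rho N/w(N)$, the right-hand side of (14) is at most $\beta^2+\alpha\beta$.

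Take the least $N\ge1$ with $\beta\le c_1\epsilon N^{-s}$. For small $c_1$, the quantity $\beta^2+\alpha\beta$ is at most half the right-hand side of (13). As in (11), $N^{-2s}\ge c\Psi(\rho/\epsilon)$. This proves (a).

(b) Take $s=0$. The normalized kernel has $w(t)^2=\vartheta^de^{\sigma^2t^2/2}$. For $\|g\|\le\rho$,

$$
\int\|\nabla g\|_F^2\le\rho^2\sup_{t\ge0}\frac{t^2}{w(t)^2}=\frac{2}{e\sigma^2}\vartheta^{-d}\rho^2 .
$$

The last integral in (14) equals $\int q_g\cos(N\theta_1)$. For fixed $d$ it is $O(1/N)$ uniformly in $g$, because $q_g$ is bounded in $C^1$. Combining (13) with (14) and letting $N\to\infty$ proves (b). ∎
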